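\documentclass[reprint,aip,jcp]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Efficient neural network quantum states for interacting band insulators in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feedforward neural networks (FNN), neural network backflow (NNBF) and neuron product states (NPS) are universal in second quantization [Z. Li, T. Zhao and B. Zhang, arXiv:2511.04932], but at exponential cost. We ask how many neurons suffice for the ground state of interacting electrons, signs included. We consider band insulators in localized orbitals, in any dimension $d$, with interactions below a threshold that does not depend on the number $K$ of spin-orbitals. We prove that a deep FNN of size polynomial in $K/\epsilon$ approximates the whole wavefunction to error $\epsilon$, even for power-law interactions with any exponent above $d$. For exponentially decaying interactions, one hidden layer of $\exp[O(\log^d(K/\epsilon))]$ neurons suffices, both for a single NNBF determinant and for NPS with any analytic activation that changes sign. In contrast, a sigmoid FNN with one hidden layer can require exponential width or weights. Nothing is assumed about the signs, zeros or conditional correlations of the ground state. The proofs rest on a normal form, in which the wavefunction is the sign of a rearrangement of the electrons times one correlator per electron.
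\end{abstract}

\maketitle

\section{Introduction}
A wavefunction ansatz should become exact when it is enlarged, and it should stay small for states of physical interest. Configuration interaction (CI), coupled cluster (CC) and tensor network states all meet the first requirement. They differ on the second. A truncated CI expansion loses its overlap with the ground state as the system grows. Matrix product states are compact for gapped chains\cite{hastings07}, but their cost generally grows exponentially with the cross section of the system. The CC ansatz\cite{shavitt} is compact for weakly correlated insulators in any dimension. However, its coefficient on one configuration is a signed sum over exponentially many partitions, which hinders its use in variational Monte Carlo.

Neural network quantum states\cite{carleo} (NQS) give these coefficients directly. For occupation numbers $\vec n\in\{0,1\}^K$, three basic choices are the feedforward neural network (FNN), neural network backflow\cite{luo} (NNBF) and neuron product states\cite{wu,li} (NPS),
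\begin{align}
\Psi_{\rm FNN}(\vec n)&=\vec c^{\,T}\sigma(\vec b+W\vec n),\label{eq:fnn}\\
\Psi_{\rm NNBF}(\vec n)&=\det\big[\vec c_{p_k i}^{\,T}\,\sigma(\vec b+W\vec n)\big]_{k,i=1}^{N},\label{eq:nnbf}\\
\Psi_{\rm NPS}(\vec n)&=\prod_{\alpha=1}^{N_h}\phi\Big(b_\alpha+\sum_kW_{\alpha k}n_k\Big).\label{eq:nps}
\end{align}
Here $N_h$ is the number of hidden neurons, $p_1<\dots<p_N$ are the orbitals filled in $\vec n$, and all parameters are real. The activation $\sigma$ acts componentwise and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Li, Zhao and Zhang\cite{li} proved that all three forms are universal, using exponentially many neurons. They left open the role of the activation $\phi$ and the gain from composing layers. Behind both questions is a more basic one: can a small network represent the ground state of interacting fermions?

Several efficiency results are known. Tensor networks that can be contracted efficiently can be converted into neural networks\cite{sharir}, which settles gapped chains. In higher dimensions, gapped ground states have compact descriptions as deep Boltzmann machines\cite{gao} and, on the square lattice, as projected entangled pair states\cite{peps}. Neither description comes with an efficient way to evaluate $\Psi(\vec n)$. The closest work is that of Yang \emph{et al.}\cite{yang}, who obtain networks of width $\exp[O(\log^dK)]$ in $d$ dimensions. Their theorem assumes that conditional correlations decay, and it represents only $|\Psi|^2$. Paul \emph{et al.}\cite{walsh} give criteria for qubit states in terms of the Walsh spectrum of $\Psi$ or $\ln\Psi$, and leave fermions for future work. For weakly interacting spins, there are efficient algorithms for ground-state energies\cite{bdl} and thermal distributions\cite{mann}.

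In this work, we prove efficiency bounds for the signed wavefunction from assumptions on the Hamiltonian alone. They hold for weakly interacting band insulators in localized orbitals, with any fixed ratio of bandwidth to gap and in any dimension. A deep FNN of polynomial size suffices. NNBF and NPS need only one hidden layer, of polynomial width for $d=1$ and quasi-polynomial width for $d\ge2$. The sum in Eq.~\eqref{eq:fnn} can instead require exponential resources. To our knowledge, no such upper bounds were known for a general class of interacting fermions with $d\ge2$.

The shallow networks are obtained through correlator product states\cite{cps} (CPS). One would normally find the correlators by expanding $\ln\Psi$. For fermions this is obstructed even at weak coupling. Two ways of pairing holes with particles enter with opposite signs and can cancel, and a typical configuration of a large system can contain many such near cancellations. We use two devices to avoid the logarithm. First, we find the ratio of two neighboring coefficients by solving a local least-squares problem, whose error is controlled even near zeros of $\Psi$. Second, we multiply such ratios along a random path from $\vec n$ to the reference determinant. The path is chosen so that rare configurations cannot spoil the norm.

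Section~\ref{sec:model} defines the Hamiltonians and states a normal form for their ground states. Sections~\ref{sec:fnn}, \ref{sec:nnbf} and \ref{sec:nps} treat FNN, NNBF and NPS, and Sec.~\ref{sec:con} concludes. The proof of the normal form, which is the main technical step, is given in the Appendix.

\section{Interacting band insulators}\label{sec:model}
The $K$ spin-orbitals are placed in the cells of a periodic $d$-dimensional cubic lattice. Orbitals $1,\dots,N$ are called occupied and the others virtual. The reference determinant is $|0\rangle=a_1^\dagger\cdots a_N^\dagger|{\rm vac}\rangle$, and every $|\vec n\rangle$ is defined with its creation operators in increasing order. Each cell holds at most $w$ orbitals, at least one of which is occupied.

Let $|p-q|$ be the distance between the cells of $p$ and $q$ in the maximum norm. We treat two cases together by setting
\begin{equation}
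\varrho(p,q)=\begin{cases}|p-q|&\text{(short range)},\\ \ln(1+|p-q|)&\text{(long range)}.\end{cases}
\end{equation}
Both obey the triangle inequality. For a set $X$ of orbitals, let $\tau(X)$ be the least total $\varrho$-length of a tree whose vertices are orbitals and include $X$.

The Hamiltonian is $H=H_0+V$, with Hermitian parts
\begin{align}
H_0&=\sum f_{pq}a_p^\dagger a_q,\\
V&=\sum v_{pq}a_p^\dagger a_q+\sum v_{pqrs}a_p^\dagger a_q^\dagger a_ra_s,
\end{align}
and real coefficients. The matrix $f$ does not couple occupied to virtual orbitals. Its occupied block is at most $-\Delta$, and its virtual block is at least $\Delta>0$. For some $\mu>0$, we assume
\begin{align}
\max_p\sum_q|f_{pq}|e^{\mu|p-q|}&\le J,\\
\max_p\sum_{I\ni p}|v_I|e^{\mu\tau(I)}&\le u,
\end{align}
where $I$ runs over the index tuples in $V$.

This describes an insulator in a basis of localized mean-field orbitals, such as exponentially localized Wannier functions\cite{brouder}. Translation invariance is not needed. The long-range case includes density interactions decaying as $|p-q|^{-\alpha}$ for any $\alpha>d$. Throughout, $u_0$ and the constants in $O(\cdot)$ depend only on $d,w,\mu,J,\Delta$. The norm of a wavefunction is the Euclidean norm over all configurations, and $0<\epsilon\le1/2$.

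For an injective map $\pi:\{1,\dots,N\}\to\{1,\dots,K\}$, put
\begin{equation}
\sgn\pi=\prod_{i<i'}\sgn[\pi(i')-\pi(i)].\label{eq:sgn}
\end{equation}

\begin{theorem}\label{thm:main}
There is $u_0>0$ such that, for $u\le u_0$, the $N$-electron ground state $\Psi$ is unique. Normalize it, with $\langle0|\Psi\rangle>0$. For every $\epsilon$, there are real functions $Q_i(\vec n)$ and injective maps $\pi_{\vec n}$ such that
\begin{equation}
\Phi(\vec n)=\sgn\pi_{\vec n}\prod_{i=1}^NQ_i(\vec n)\label{eq:normal}
\end{equation}
has the following properties.
\begin{enumerate}
\item $\|\Phi-\Psi\|\le\epsilon/2$.
\item If $\Phi(\vec n)\ne0$, the image of $\pi_{\vec n}$ is the set of orbitals filled in $\vec n$.
\item $\Phi(\vec n)$ is rational, and is computed exactly by a Boolean circuit with $(K/\epsilon)^{O(1)}$ gates.
\item In the short-range case, $Q_i(\vec n)$ and $\pi_{\vec n}(i)$ depend only on the occupation numbers within distance $O(\log(K/\epsilon))$ of $i$.
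\end{enumerate}
\end{theorem}

Below, $u\le u_0$, and $K_b=O(\log^d(K/\epsilon))$ bounds the number of orbitals in each ball of property 4.

Remarks: The error refers to the whole wavefunction. A vector within $\epsilon$ of $\Psi$ has fidelity at least $1-\epsilon^2$. Its total energy is therefore in error by at most $2\|H\|\epsilon^2=O(K\epsilon^2)$. Hence the size bounds below also hold when $\epsilon$ denotes the error in the total energy.

\section{Feedforward neural network (FNN) states}\label{sec:fnn}
A deep FNN is a composition of layers $\vec y\mapsto\sigma(\vec b+W\vec y)$, followed by a linear output.

\begin{theorem}\label{thm:deep}
In both the short-range and the long-range case, there is a deep FNN with $(K/\epsilon)^{O(1)}$ neurons such that $\|\Psi_{\rm FNN}-\Psi\|\le\epsilon$.
\end{theorem}

\begin{proof}
We have $|\Phi(\vec n)|<2$. By property 3, a circuit of polynomial size computes the binary digits of $\Phi(\vec n)+2$ to accuracy $2^{-K/2}\epsilon/4$. Arrange it in layers by inserting copy gates, and add an output that is always $1$. Each AND, OR, NOT, copy or constant gate tests the sign of an affine function $l$ that takes half-integer values on Boolean inputs. Replace the gate by $\sigma(\theta l)$. By induction on the layers, every neuron tends to the value of its gate as $\theta\to\infty$. A linear output that sums the digits and subtracts $2$ then tends to a vector within $\epsilon/4$ of $\Phi$.
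\end{proof}

Depth cannot be dropped here. We show this by bounding the Schmidt rank through polynomial approximation, as in the work of Paul\cite{paul}.

\begin{theorem}\label{thm:lower}
Let $\sigma(x)=1/(1+e^{-x})$ and $u>0$. There are short-range Hamiltonians as above, with $w=4$, and a constant $\kappa=\kappa(u/\Delta)>0$ for which the following holds. Suppose that Eq.~\eqref{eq:fnn}, restricted to the $N$-electron sector, is within $1/2$ of $\Psi$. If $\Lambda\ge K$ satisfies $|b_\alpha|+\sum_k|W_{\alpha k}|\le\Lambda$ for all $\alpha$ and $\sum_\alpha|c_\alpha|\le e^\Lambda$, then $N_h\Lambda^3\ge\kappa e^{\kappa K}$.
\end{theorem}

\begin{proof}
Give each cell two occupied orbitals of energy $-\Delta$ and two virtual orbitals of energy $\Delta$. Let $E_x$ be the double excitation in cell $x$, and take $V=\frac u2\sum_x(E_x+E_x^\dagger)$. Then
\begin{equation}
\Psi=\prod_x(\cos\vartheta-\sin\vartheta\,E_x)|0\rangle,\qquad\tan2\vartheta=\frac u{4\Delta},
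\end{equation}
with $0<\vartheta<\pi/4$. Regard a wavefunction as a matrix, with rows indexed by $(n_1,\dots,n_N)$ and columns by the other occupation numbers. The matrix $\Psi$ has at most one nonzero entry in each row and column. Its largest singular value is thus $(\cos\vartheta)^{K/4}$.

The function $\sigma$ is analytic and bounded by $1$ for $|{\rm Im}\,x|\le1$. By Bernstein's bound (Theorem 8.2 of Ref.~\onlinecite{trefethen}), a polynomial of degree $D$ approximates it on $[-\Lambda,\Lambda]$ to within $2\Lambda(1+1/\Lambda)^{-D}$. With $D=O(\Lambda^2)$, this replacement changes the network by at most $1/4$ in norm. Each neuron now has rank at most $D+1$. Restricting to $N$ electrons multiplies the rank by at most $K+1$. We obtain a matrix $P$ of rank $r=O(N_h\Lambda^3)$ with $\|P-\Psi\|\le3/4$. Therefore
\[
\tfrac14\le\langle\Psi|P\rangle\le\tfrac74\sqrt r\,(\cos\vartheta)^{K/4}.\qedhere
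\]
\end{proof}

\section{Neural network backflow (NNBF) states}\label{sec:nnbf}
\begin{theorem}\label{thm:nnbf}
In the short-range case, there is an NNBF state \eqref{eq:nnbf}, with one determinant and one hidden layer of
\[
N_h\le N2^{K_b}=\exp[O(\log^d(K/\epsilon))]
\]
neurons, such that $\|\Psi_{\rm NNBF}-\Psi\|\le\epsilon$.
\end{theorem}

\begin{proof}
Define backflow orbitals by $\varphi_{pi}(\vec n)=Q_i(\vec n)$ if $p=\pi_{\vec n}(i)$, and by zero otherwise. Let $\vec n$ have $N$ electrons. If some $Q_i(\vec n)$ vanishes, the matrix $[\varphi_{p_ki}]$ has a zero column. Otherwise, by property 2, it is a weighted permutation matrix. In both cases its determinant is $\Phi(\vec n)$. Property 2 also shows that $\Phi$ vanishes outside the $N$-electron sector.

By property 4, column $i$ is a linear combination of the indicators of at most $2^{K_b}$ local occupation patterns. As in Ref.~\onlinecite{li}, one neuron approximates each indicator. Indeed, the Hamming distance $l(\vec n)$ to a pattern is affine in $\vec n$, and $\sigma(\theta[\frac12-l(\vec n)])$ tends to its indicator as $\theta\to\infty$. The claim follows by continuity of the determinant.
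\end{proof}

Remarks: Every orbital depends on $\vec n$ only locally. The determinant supplies the entire nonlocal part of the sign.

\section{Neuron product states (NPS)}\label{sec:nps}
\begin{theorem}\label{thm:nps}
Let $\phi$ be real analytic on an open interval in which it takes both signs. In the short-range case, there are an NPS \eqref{eq:nps} with
\[
N_h\le N^24^{K_b}=\exp[O(\log^d(K/\epsilon))]
\]
neurons and a constant $\mathcal N$ such that $\|\mathcal N\Psi_{\rm NPS}-\Psi\|\le\epsilon$.
\end{theorem}

Reference~\onlinecite{li} observes that neurons can approximate the correlators of a CPS. We need a version in which their number does not depend on the accuracy.

\begin{lemma}\label{lem:affine}
Every real function on $\{0,1\}^k$ is a product of $2^k$ real affine functions.
\end{lemma}

\begin{proof}
The form $x=\sum_j2^{j-1}n_j$ maps the cube bijectively to $\{0,\dots,2^k-1\}$. Let $P_0(x)$ interpolate the function, with degree below $2^k$. For every $C$, the polynomial $P_0(x)+C\prod_{j=0}^{2^k-1}(x-j)$ also interpolates it. For large $C$, its sign alternates at $-\frac12,\frac12,\dots,2^k-\frac12$. All its $2^k$ roots are then real.
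\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nps}]
The function $\phi$ has a zero $x_0$ of some odd order $r$. Thus $\phi(x_0+x)=\kappa x^r+O(x^{r+1})$ with $\kappa\ne0$. By Eqs.~\eqref{eq:sgn} and \eqref{eq:normal} and property 4, $\Phi$ is a CPS with at most $N^2$ correlators, each on at most $2K_b$ orbitals. Apply Lemma~\ref{lem:affine} to the real $r$-th root of each correlator. This gives $\Phi=\prod_{\alpha=1}^{N_h}l_\alpha^r$, with affine $l_\alpha$ and $N_h\le N^24^{K_b}$. Finally,
\begin{equation}
(\kappa\delta^r)^{-N_h}\prod_\alpha\phi\big(x_0+\delta\,l_\alpha(\vec n)\big)\longrightarrow\Phi(\vec n)
\end{equation}
for every $\vec n$ as $\delta\to0$.
\end{proof}

Remarks: The same bound holds for $\tanh x$, for $\cos x$ and even for $\phi(x)=x$. Since $\cos x=\cosh(ix)$, it also holds for the complex restricted Boltzmann machine\cite{carleo}.

\section{Conclusion}\label{sec:con}
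The ground states of weakly interacting band insulators have compact neural representations in every dimension, including their fermionic signs. On this class, architectures that are equally universal have very different costs. A sum of sigmoid neurons can be exponentially expensive, a product or a determinant costs at most a quasi-polynomial, and a deep network costs at most a polynomial.

The results have clear limits. They require localized orbitals and a small interaction, and do not cover metals or the unscreened Coulomb potential. They establish the existence of parameters, without showing that gradient descent finds them. We have not optimized the constants or the numerical precision. We also do not know whether polynomial width suffices for NNBF or NPS when $d\ge2$. Since the Hamiltonian enters the proof only through Lemma~\ref{lem:cc}, the upper bounds apply to every CC state that satisfies Eq.~\eqref{eq:small}.

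\section*{Appendix: Proof of Theorem~\ref{thm:main}}
\subsection{Coupled cluster form of the ground state}
Put $b_p=a_p^\dagger$ for $p\le N$ and $b_p=a_p$ otherwise, so that $b_p|0\rangle=0$. We write $b_X$ and $b_X^\dagger$ for ordered products over a set $X$. We label a configuration by the set $m$ of orbitals in which it differs from the reference, and write $|m\rangle$ for $|\vec n\rangle$.

Call $X$ \emph{neutral} if it consists of occupied orbitals $i_1<\dots<i_k$ and equally many virtual orbitals $r_1<\dots<r_k$. For such a set, define
\begin{equation}
E_X=\prod_{l=1}^ka_{r_l}^\dagger a_{i_l}=\pm b_X^\dagger,\qquad E_\emptyset=1.\label{eq:E}
\end{equation}
These operators commute and have norm one. For disjoint sets, $E_YE_X=s(Y,X)E_{Y\cup X}$ with a sign $s(Y,X)$. For intersecting sets the product vanishes.

A cluster operator is a real sum $T=\sum t_XE_X$ over nonempty neutral sets. It is nilpotent. Hence every real $N$-electron vector that is not orthogonal to $|0\rangle$ is uniquely of the form $ze^T|0\rangle$, and $T$ depends smoothly on the vector. On polynomials in creation operators applied to $|0\rangle$, the operator $b_q$ acts as a graded derivative. The product rule gives
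\begin{equation}
b_Ze^T|0\rangle=\sum\pm\prod_B\big(t_{X_B}b_{X_B\setminus B}^\dagger\big)\,e^T|0\rangle.\label{eq:rule}
\end{equation}
The sum is over all partitions of $Z$ into blocks $B$ and all choices of sets $X_B\supseteq B$.

The next lemma follows the approach of Kirkwood and Thomas\cite{kt,dk}, with a long imaginary-time step as in the work of Yarotsky\cite{yarotsky}. Stability of gapped free fermions is known\cite{hastings19,drs}. We prove the particular bound that we need.

\begin{lemma}\label{lem:cc}
There are constants $\gamma,u_0>0$ such that, for $u\le u_0$, the $N$-electron ground state is unique and proportional to $e^T|0\rangle$, where
\begin{equation}
\max_p\sum_{X\ni p}|t_X|\,6^{|X|}e^{c(X)}\le\frac14\label{eq:small}
\end{equation}
and $c(X)=|X|+\gamma\tau(X)$.
\end{lemma}

Both $\tau$ and $c$ increase under inclusion. They are also subadditive on intersecting sets:
\begin{equation}
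c(X\cup Y)\le c(X)+c(Y)\quad\text{if }X\cap Y\ne\emptyset,\label{eq:sub}
\end{equation}
and likewise for $\tau$.

\begin{proof}
After dropping a constant, $H_0=\sum h_{pq}b_p^\dagger b_q$, where $h$ is symmetric, $h\ge\Delta$ and $|h_{pq}|=|f_{pq}|$. The norm $[S]_\gamma=\max_p\sum_q|S_{pq}|e^{\gamma|p-q|}$ is submultiplicative, so $[e^{\pm sh}]_\mu\le e^{sJ}$ for $s\ge0$. Put $\gamma=\mu\Delta/[4(\Delta+J)]$. A weighted geometric mean gives
\begin{align}
|(e^{-\beta h})_{pq}|&\le\min\{e^{-\beta\Delta},e^{\beta J-\mu|p-q|}\}\nonumber\\
&\le e^{-\beta\Delta/2-2\gamma|p-q|}.
\end{align}
We can therefore fix a constant $\beta$ with $[e^{-\beta h}]_\gamma\le1/4$.

Let $\|T\|_A=\max_p\sum_{X\ni p}|t_X|A^{|X|}e^{\gamma\tau(X)}$ and $A_0=6e$. We claim that $\|T\|_{A_0}\le1/2$ implies
\begin{equation}
e^{-\beta H}e^T|0\rangle\propto e^{T'}|0\rangle,\qquad\|T'\|_{A_0}\le1/4.\label{eq:claim}
\end{equation}
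To prove this, consider $\Xi(s)=e^{-(\beta-s)H_0}e^{-sH}e^T|0\rangle$ for $0\le s\le\beta$. Write $\Xi(s)=z(s)e^{T(s)}|0\rangle$ as long as $z(s)\ne0$.

The operator $T(0)$ arises from $T$ by applying $S=e^{-\beta h}$ to each index. Moving an index from $p$ to $q$ increases $\tau$ by at most $|p-q|$. To bound the terms containing $q$, choose the index that moves to $q$ and sum freely over the others. This gives
\begin{equation}
\|T(0)\|_{4A_0}\le4[S]_\gamma\|T\|_{A_0}\le1/2.
\end{equation}

Next, $\dot\Xi=-V(s)\Xi$, where $V(s)=e^{-(\beta-s)H_0}Ve^{(\beta-s)H_0}$. The same estimate applies to $V(s)$, now with at most four indices and matrices of norm at most $e^{\beta J}$. After normal ordering, $V(s)$ is a constant plus $\sum v_{Z'Z}b_{Z'}^\dagger b_Z$, where $|Z'|+|Z|\le4$ and
\begin{equation}
\max_q\sum_{Z'\cup Z\ni q}|v_{Z'Z}|e^{\gamma\tau(Z'\cup Z)}=O(u).\label{eq:Vs}
\end{equation}
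By Eq.~\eqref{eq:rule}, $|\dot t_Y|$ is at most the sum of $|v_{Z'Z}|\prod_B|t_{X_B}|$ over the terms with $Y=Z'\cup\bigcup_B(X_B\setminus B)$.

Define the decreasing weights
\[
\lambda_s(X)=(4A_02^{-s/\beta})^{|X|}e^{\gamma\tau(X)}.
\]
For each of these terms,
\begin{equation}
\lambda_s(Y)\le(4A_0)^4e^{\gamma\tau(Z'\cup Z)}\prod_B\lambda_s(X_B).
\end{equation}
Let $\Sigma_q=\sum_{X\ni q}|t_X(s)|\lambda_s(X)$, and let $\Sigma_q'$ be the same sum with an extra factor $|X|$. Suppose that all $\Sigma_q\le1$. We bound $\sum_{Y\ni q}|\dot t_Y|\lambda_s(Y)$ in two parts.

If $q\in Z'$, each sum over a set $X_B$ is at most $1$, and $Z$ has boundedly many partitions. By Eq.~\eqref{eq:Vs}, these terms contribute $O(u)$. If $q\in X_B$, first choose $X_B$, then an element of $X_B$ that lies in $Z$, and then $(Z',Z)$, the partition and the other sets. These terms contribute $O(u)\Sigma_q'$. Hence, for a constant $C$ and almost every $s$,
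\begin{equation}
\dot\Sigma_q\le-\frac{\ln2}\beta\Sigma_q'+Cu(1+\Sigma_q').
\end{equation}

Take $u_0=1/(4C\beta)$. Then $\dot\Sigma_q\le1/(4\beta)$, so by continuity all $\Sigma_q$ stay at most $3/4$. In particular $T(s)$ and $\dot z/z$ stay bounded, and $z$ never vanishes. At $s=\beta$ we have $\|T'\|_{2A_0}\le3/4$. Every nonempty neutral set has at least two elements, so Eq.~\eqref{eq:claim} follows.

The vectors $ze^T|0\rangle$ with $z\ne0$ and $\|T\|_{A_0}<1/2$ form a nonempty open subset of the real $N$-electron space. One of them therefore has a nonzero projection on the ground space. Under repeated application of $e^{-\beta H}$, its direction converges to a ground state. By Eq.~\eqref{eq:claim} and compactness, this state is proportional to $e^T|0\rangle$ with $\|T\|_{A_0}\le1/4$. This is Eq.~\eqref{eq:small}.

If the ground space were degenerate, it would contain a real vector $\chi\ne0$ orthogonal to $|0\rangle$. Write $e^T|0\rangle+x\chi=e^{T_x}|0\rangle$. The norm $\|T_x\|_{A_0}$ is continuous and unbounded in $x$, so it equals $1/2$ for some $x$. That vector is an eigenvector of $H$, which contradicts Eq.~\eqref{eq:claim}.
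\end{proof}

We now fix
\begin{equation}
M=\lceil128K/\epsilon^2\rceil,\qquad L=\lceil2\ln(192KM/\epsilon^2)\rceil,\label{eq:ML}
\end{equation}
so that $L=O(\log(K/\epsilon))$. We will use the counting bound
\begin{equation}
\#\{X\ni p:c(X)\le3L\}=e^{O(L)}.\label{eq:count}
\end{equation}
To see it, walk around a shortest tree for $X$, starting at $p$. This lists $X$ as a sequence of at most $3L$ orbitals whose consecutive $\varrho$-distances sum to at most $6L/\gamma$. In both cases, $\Gamma=\max_p\sum_qe^{-(d+1)\varrho(p,q)}$ is $O(1)$. The number of such sequences is at most $e^{6(d+1)L/\gamma}\sum_{k<3L}\Gamma^k$.

Call a cluster operator \emph{admissible} if it obeys Eq.~\eqref{eq:small}, has $t_X=0$ for $c(X)>L$, and has rational coefficients with $O(L)$ bits. We make $T$ admissible by dropping the terms with $c(X)>L$ and rounding the others toward zero. By Eqs.~\eqref{eq:small} and \eqref{eq:count}, this can be done with a total change of at most $Ke^{-L}/2$ in the coefficients. Cluster operators commute, so $e^T|0\rangle$ is multiplied by an operator within $Ke^{-L}$ of the identity. The new normalized state $\tilde\Psi$ thus satisfies
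\begin{equation}
\|\tilde\Psi-\Psi\|\le2Ke^{-L}\le\epsilon/4.\label{eq:trunc}
\end{equation}

\subsection{Ratios of coefficients from local least squares}
Let $T$ be any admissible operator, and let $\psi$ be the normalized vector $e^T|0\rangle$. Fix an orbital $p$, called the anchor, and a nonempty neutral set $Z$ with $c(Z\cup\{p\})\le L$.

For each $m\supseteq Z$, we call $\{m\setminus Z,m\}$ a \emph{pair}. Different pairs are disjoint. The plane spanned by a pair has the orthonormal basis
\begin{equation}
e_-=E_Z^\dagger|m\rangle,\qquad e_+=|m\rangle.\label{eq:basis}
\end{equation}
Put $x_Y=\langle m|E_Y|\psi\rangle$. The component of $\psi$ in this plane is $x_Ze_-+x_\emptyset e_+$. Our aim is to find its direction.

The identity $b_j^\dagger b_j\psi=\sum_{X\ni j}t_XE_X\psi$ shows that these numbers satisfy
\begin{align}
x_Y&=0&&(Y\not\subseteq m),\label{eq:lin1}\\
x_Y&=\sum_{X\ni j,\;X\cap Y=\emptyset}s(Y,X)\,t_X\,x_{Y\cup X}&&(j\in m\setminus Y).\label{eq:lin2}
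\end{align}
Keep only the unknowns with $Y$ neutral and $c(Y\cup\{p\})\le3L$. Keep Eq.~\eqref{eq:lin1} for these unknowns, and keep Eq.~\eqref{eq:lin2} when $c(Y\cup\{p,j\})\le2L$. By Eq.~\eqref{eq:sub}, the retained equations involve only retained unknowns. We call this the \emph{local system}. It has size $e^{O(L)}$, and depends on $m$ only through the orbitals $q$ with $\varrho(p,q)\le3L/\gamma$.

The local system may have many solutions. We show that any two of moderate size give nearly the same direction. The idea of turning a local comparison argument into a small optimization problem is related to Moitra's method\cite{moitra} for approximate counting.

\begin{lemma}\label{lem:wronskian}
There are rational weights $\omega_Y\ge0$, independent of $m$, with $\sum_Y\omega_Y\le2e^{-L}$ and the following property. Any two solutions $x,y$ of the local system obey
\begin{equation}
|x_Zy_\emptyset-x_\emptyset y_Z|\le\|x\|_\omega\|y\|_\omega,
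\end{equation}
where $\|x\|_\omega^2=\sum_Y\omega_Yx_Y^2$.
\end{lemma}

\begin{proof}
We build a rooted tree that does not depend on $m$. Each node carries two neutral sets $Y,Y'$, a weight $\omega$ and a cost $r$. The root carries $Z,\emptyset$, with $\omega=1$ and $r=0$. A node with $Y=Y'$ is a \emph{closed} leaf. Any other node with $r>L$ is a \emph{cut} leaf.

At each remaining node, let $j$ be the smallest orbital in exactly one of the two sets. Name the sets so that $j\in Y\setminus Y'$. For each $X\ni j$ with $X\cap Y'=\emptyset$ and $t_X\ne0$, create a child with sets $Y,Y'\cup X$, weight $\omega|t_X|$ and cost $r+c(X)$.

The cost increases by at least $2$ along each edge, so the tree is finite. By Eq.~\eqref{eq:sub}, every node satisfies
\[
c(Y\cup Y'\cup\{p\})\le L+r\le3L.
\]
By Eq.~\eqref{eq:small}, the sum of $\omega e^r$ over the children of a node is at most its value at that node. The cut leaves therefore have total weight at most $e^{-L}$. Let $\omega_Y$ be the total weight of the cut leaves that carry $Y$ as one of their two sets.

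Now put $\mathcal W(Y,Y')=|x_Yy_{Y'}-x_{Y'}y_Y|$. This is symmetric in the two sets and vanishes at closed leaves. At an internal node,
\begin{equation}
\mathcal W(Y,Y')\le\sum_{X\ni j,\;X\cap Y'=\emptyset}|t_X|\,\mathcal W(Y,Y'\cup X).
\end{equation}
Indeed, the left side vanishes if $Y\not\subseteq m$. Otherwise $j\in m\setminus Y'$ and $c(Y'\cup\{p,j\})\le2L$, so we may expand both $x_{Y'}$ and $y_{Y'}$ by Eq.~\eqref{eq:lin2}. Iterating from the root gives
\[
\mathcal W(Z,\emptyset)\le\sum_{\rm cut\ leaves}\omega\sqrt{x_Y^2+x_{Y'}^2}\sqrt{y_Y^2+y_{Y'}^2}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For each $m\supseteq Z$, minimize $\|y\|_\omega$ over the solutions of the local system, once with $y_Z=1$ and once with $y_\emptyset=1$. Each problem, if feasible, has a minimizer given by a rational linear system. We solve it by a fixed elimination procedure, and keep the minimizer of smaller norm, breaking ties in a fixed way. If neither problem is feasible, we set $(y_Z,y_\emptyset)=(1,0)$.

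Let $\chi_m$ be the unit vector along $y_Ze_-+y_\emptyset e_+$. Let $\Pi$ be the orthogonal projector that acts as $|\chi_m\rangle\langle\chi_m|$ on each pair, and as the identity on configurations that belong to no pair.

\begin{lemma}\label{lem:proj}
$\|(1-\Pi)\psi\|\le2e^{-L/2}$.
\end{lemma}

\begin{proof}
Fix $m$, let $x$ be the true solution, and put $x_*=\max(|x_Z|,|x_\emptyset|)$. Let $\delta_m$ be the norm of the component of $(1-\Pi)\psi$ on this pair. Then $\delta_m\le\sqrt2x_*$.

If $x_*>0$, one of $\pm x/x_*$ is feasible for one of the two problems, so $\|y\|_\omega\le\|x\|_\omega/x_*$. Since $y_Z^2+y_\emptyset^2\ge1$, Lemma~\ref{lem:wronskian} gives
\begin{equation}
\delta_m=\frac{|x_Zy_\emptyset-x_\emptyset y_Z|}{(y_Z^2+y_\emptyset^2)^{1/2}}\le\frac{\|x\|_\omega^2}{x_*}.
\end{equation}
Multiplying the two bounds removes the possibly small number $x_*$. We obtain $\delta_m^2\le\sqrt2\|x\|_\omega^2$, which also holds when $x_*=0$. Hence
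\[
\sum_m\delta_m^2\le\sqrt2\sum_Y\omega_Y\|E_Y\psi\|^2\le4e^{-L}.\qedhere
\]
\end{proof}

\subsection{Construction of the state by plane rotations}
The operator $A_Z=E_Z-E_Z^\dagger$ sends $e_-$ to $e_+$ and $e_+$ to $-e_-$. It vanishes on unpaired configurations. Thus $e^{\theta A_Z}$ rotates every pair by the angle $\theta$. Products of such rotations are familiar from unitary CC theory\cite{ucc}. We need a product that is local and that follows a path of admissible states.

\begin{lemma}\label{lem:gen}
Let $T$ and $\delta T$ be admissible, and suppose that every set occurring in $\delta T$ contains $p$. Let $\psi\propto e^T|0\rangle$. There is an operator $G=\sum_Zg_ZA_Z$, with real coefficients, such that
\begin{equation}
G\psi-\delta T\psi\in\mathbb R\psi,\qquad\sum_Z|g_Z|e^{c(Z\cup\{p\})}\le1.
\end{equation}
\end{lemma}

\begin{proof}
For nonempty neutral $Z$, Eq.~\eqref{eq:rule} gives $E_Z^\dagger\psi=\sum_Yk_{YZ}E_Y\psi$, with $Y$ neutral. In each term,
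\[
c(Y\cup\{p\})\le c(Z\cup\{p\})+\sum_Bc(X_B),
\]
and $\sum_B|X_B|\ge|Z|$. A term is specified by attaching each $(B,X_B)$ to the smallest element of $B$. For a given $X_B$, there are at most $2^{|X_B|}$ choices of $B$. Therefore
\begin{align}
&e^{-c(Z\cup\{p\})}\sum_Y|k_{YZ}|e^{c(Y\cup\{p\})}\nonumber\\
&\quad\le e^{-|Z|}\prod_{q\in Z}\Big(1+\sum_{X\ni q}(2e)^{|X|}|t_X|e^{c(X)}\Big)\nonumber\\
&\quad\le\Big(\frac5{4e}\Big)^{|Z|}\le\frac12.
\end{align}
The matrix $k$, restricted to nonempty sets, thus has norm at most $1/2$ for the weighted sum in the statement. The coefficient vector $\delta t$ of $\delta T$ has norm at most $1/4$. Then $g=(1-k)^{-1}\delta t$ has both required properties.
\end{proof}

Return to the admissible operator $T$ of $\tilde\Psi$. List the orbitals as $q_1,\dots,q_K$, in an order to be chosen at the end. Let $T_k$ be the part of $T$ supported on the first $k$ of them.

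In stage $k$, put $\delta T=T_k-T_{k-1}$. For $0\le s\le1$, let $\psi(s)$ be the normalized vector $e^{T_{k-1}+s\,\delta T}|0\rangle$. Every set in $\delta T$ contains $q_k$. Hence $(\delta T)^2=0$, the vector $\delta T\psi(0)$ is orthogonal to $\psi(0)$, and its norm $\nu$ is at most $1$. So $\psi(s)$ moves on a great circle with angle $\arctan(\nu s)$, which gives $\|\psi''(s)\|\le2$.

At each $s\in\{0,1/M,\dots,1-1/M\}$, apply Lemma~\ref{lem:gen} to $T_{k-1}+s\,\delta T$ and $\delta T$, with anchor $q_k$. The vectors $G\psi$ and $\psi'$ differ by a multiple of $\psi$. Both are orthogonal to $\psi$, because $G$ is real and antisymmetric and $\psi$ is normalized. Thus $\psi'=G\psi$.

We replace $G$ by one randomly chosen term, following Campbell\cite{campbell}. Let $\theta=2\arctan[1/(2M)]$, whose sine and cosine are rational. Select each $Z$ with $c(Z\cup\{q_k\})\le L$ with probability $|g_Z|$, and put
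\begin{equation}
S=U\Pi,\qquad U=e^{\sgn(g_Z)\theta A_Z},
\end{equation}
where $\Pi$ is the projector of Lemma~\ref{lem:proj} for $\psi(s)$, $Z$ and the anchor $q_k$. With the remaining probability, put $S=1$.

We have $\theta\le1/M$ and $|\theta-1/M|\le1/(12M^3)$. The omitted terms of $G$ have total norm at most $e^{-L}$. Lemma~\ref{lem:proj} and Taylor's formula therefore give
\begin{align}
&\|\mathbb E[S]\psi(s)-\psi(s+1/M)\|\nonumber\\
&\quad\le2e^{-L/2}+\frac{e^{-L}}M+\frac1{2M^2}+\frac1{12M^3}+\frac1{M^2}\nonumber\\
&\quad\le3e^{-L/2}+2/M^2.
\end{align}
Make all $KM$ selections independently. Each $\mathbb E[S]$ has norm at most one, so the errors add. By Eq.~\eqref{eq:ML}, their sum is at most $\epsilon^2/32$. By averaging, some outcome of the selections satisfies
\begin{equation}
\langle\tilde\Psi|S_D\cdots S_1|0\rangle\ge1-\epsilon^2/32.\label{eq:overlap}
\end{equation}
Here the identity steps have been omitted, so $D\le KM$. We fix this outcome, and write $S_j=U_j\Pi_j$.

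\subsection{From rotations to a product formula}
A coefficient of $S_D\cdots S_1|0\rangle$ is still a sum over exponentially many paths. We now show that one path per configuration is enough. The path is a reversed form of the gate-by-gate update of Bravyi, Gosset and Liu\cite{bgl}. Its weight is a signed analogue of the weight in annealed importance sampling\cite{neal}.

Draw independent uniform numbers $\xi_1,\dots,\xi_D\in[0,1)$, to be used for all inputs. Given $m$, set $m_D=m$ and proceed for $j=D,\dots,1$ as follows. If $m_j$ belongs to no pair of step $j$, set $m_{j-1}=m_j$ and $F_j=1$. Otherwise, let $\chi$ be the unit vector of its pair. Let $m_{j-1}$ be the smaller member of the pair if
\begin{equation}
\xi_j<y_Z^2/(y_Z^2+y_\emptyset^2),\label{eq:threshold}
\end{equation}
and the larger member if not. Each member $m'$ is thus chosen with probability $\langle m'|\chi\rangle^2$. Put
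\begin{equation}
F_j=\frac{\langle m_j|U_j|\chi\rangle}{\langle m_{j-1}|\chi\rangle}.\label{eq:F}
\end{equation}
The denominator is never zero. Finally, define
\begin{equation}
\Phi(m)=\mathbf 1[m_0=\emptyset]\prod_{j=1}^DF_j.\label{eq:Phi}
\end{equation}

\begin{lemma}\label{lem:moments}
$\mathbb E\,\Phi=S_D\cdots S_1|0\rangle$ and $\mathbb E\|\Phi\|^2\le1$.
\end{lemma}

\begin{proof}
Condition on $m_j=m$. For $m'$ in the same pair,
\begin{align}
\mathbb E\big[F_j\mathbf 1[m_{j-1}=m']\big]&=\langle m|U_j|\chi\rangle\langle\chi|m'\rangle,\label{eq:mom1}\\
\mathbb E\big[F_j^2\mathbf 1[m_{j-1}=m']\big]&\le\langle m|U_j|\chi\rangle^2.\label{eq:mom2}
\end{align}
Both expectations vanish for $m'$ outside the pair. For unpaired $m$, both equal $\delta_{mm'}$.

The matrix of first moments is therefore $S_j$. Since the $\xi_j$ are independent, the first claim follows. Let $R_j(m,m')$ be the matrix of second moments. It is nonnegative, and its column sums are at most one because $U_j\chi$ is a unit vector. Hence
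\[
\mathbb E\|\Phi\|^2=\sum_m(R_D\cdots R_1)(m,\emptyset)\le1.\qedhere
\]
\end{proof}

Lemma~\ref{lem:moments} and Eq.~\eqref{eq:overlap} give
\begin{equation}
\mathbb E\|\Phi-\tilde\Psi\|^2\le2-2\langle\tilde\Psi|\mathbb E\,\Phi\rangle\le\epsilon^2/16.
\end{equation}
Fix the numbers $\xi_j$ so that $\|\Phi-\tilde\Psi\|\le\epsilon/4$. Then $\Phi$ is a deterministic function, and Eq.~\eqref{eq:trunc} proves property 1.

\subsection{Signs, cost and locality}
\emph{Signs.} Say that step $j$ jumps if $m_{j-1}\ne m_j$. Let $F_j^\circ$ be the ratio \eqref{eq:F} with both components taken in the basis \eqref{eq:basis}, and let $F_j^\circ=1$ for unpaired configurations. This number depends only on $(y_Z,y_\emptyset)$, the rotation angle and which members of the pair are visited. Without a jump, $F_j=F_j^\circ$. With a jump,
\begin{equation}
F_j=\langle m_j|(E_Z+E_Z^\dagger)|m_{j-1}\rangle\,F_j^\circ.\label{eq:jump}
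\end{equation}

Associate with each jump the permutation that exchanges $i_l$ and $r_l$ for all $l$, in the notation of Eq.~\eqref{eq:E} for the set $Z$. Compose these permutations in order of increasing $j$. Let $\pi_{\vec n}$ be the restriction of the result to $\{1,\dots,N\}$. It is defined and injective for every input.

In a string of creation operators that contains $a_q^\dagger$ but not $a_p^\dagger$, the operator $a_p^\dagger a_q$ replaces $a_q^\dagger$ by $a_p^\dagger$ in place, without a sign. If $m_0=\emptyset$, the successive jumps therefore take $|0\rangle$ to
\begin{equation}
a_{\pi_{\vec n}(1)}^\dagger\cdots a_{\pi_{\vec n}(N)}^\dagger|{\rm vac}\rangle=\sgn\pi_{\vec n}\,|\vec n\rangle.
\end{equation}
Hence the signs in Eq.~\eqref{eq:jump} multiply to $\sgn\pi_{\vec n}$.

Assign each orbital to an occupied orbital in its cell. Let $Q_i$ be the product, over the orbitals $q$ assigned to $i$, of $\mathbf 1[q\notin m_0]$ and of all the $F_j^\circ$ with anchor $q$. Equation~\eqref{eq:Phi} now becomes Eq.~\eqref{eq:normal}, and property 2 holds.

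\emph{Cost.} There are at most $KM$ steps. Each solves two rational linear systems of total bit length $e^{O(L)}$. The coefficients $t_X$ and $\omega_Y$ do not depend on the input and are built into the circuit. Exact Gaussian elimination takes time polynomial in the bit length\cite{schrijver}.

The real number $\xi_j$ enters only through Eq.~\eqref{eq:threshold}. Replace it by the largest value, not exceeding $\xi_j$, that the right side takes on any input, or by $-1$ if there is no such value. This preserves all comparisons and needs only polynomially many bits. Each $F_j$ is rational, since the normalization of $\chi$ cancels, and its sign in Eq.~\eqref{eq:jump} is found by counting electrons. The product \eqref{eq:Phi} can thus be computed with $(K/\epsilon)^{O(1)}$ gates. This proves property 3 for any order of the orbitals.

\emph{Locality.} In the short-range case, a step reads and changes only orbitals within distance $R=\lceil3L/\gamma\rceil$ of its anchor. The same orbitals determine $F_j^\circ$.

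Divide each coordinate circle into intervals of length between $2R$ and $4R$, using one interval if the circle is shorter. This divides the lattice into boxes. Each box touches at most $3^d-1$ others, so we can use $3^d$ colors to give touching boxes different colors. Enlarge each box by $R$. Enlarged boxes of the same color are disjoint and have diameter at most $6R$. Now choose the order $q_1,\dots,q_K$ to run through the colors one after another.

During one color, the steps anchored in a box read and change only its enlarged box. Information therefore travels at most $6R$ per color. Put $R'=6R\,3^d$. The indicator $\mathbf 1[q\notin m_0]$ depends only on the input within distance $R'$ of $q$. Likewise, $F_j^\circ$ and the occurrence of a jump at step $j$ depend only on the input within distance $R'$ of the anchor. This proves the claim for $Q_i$.

The image of $i$ under the successive permutations also moves by at most $6R$ per color. Only steps anchored within distance $R'+R$ of $i$ can affect it. Thus $\pi_{\vec n}(i)$ depends only on the input within distance $2R'+R=O(\log(K/\epsilon))$ of $i$. This proves property 4 and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

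\end{document}
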